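# The minimax exponent for estimating the fractal index of a Lévy-driven linear process from Poisson locations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semiparametric estimators of a spectral density obtain its decay rate from the fractal index $\alpha_0$ in the variogram expansion $\gamma(u)=cu^{\alpha_0}+O(u^{\alpha_0+\alpha_1})$. We study how well $\alpha_0$ can be estimated when a linear process on $\mathbb R$ is observed at unit-rate Poisson locations in $[0,N]$. We assume that $\alpha_0$ ranges over a subinterval of $[1,2)$, that $0<\alpha_1\le1$, that the covariance has an integrable derivative, and that the driving Lévy noise has a bounded fourth cumulant. Up to a power of $\log N$, the minimax mean-squared error is $N^{-\alpha_1/(\alpha_1+1)}$. The lower bound holds even when the noise is known to be normal inverse Gaussian and the unknown kernel is bounded and compactly supported. For Gaussian noise the exact order is $N^{-2\alpha_1/(2\alpha_1+1)}$, which is polynomially faster. We also determine, up to logarithms, the transition between the two rates as the fourth cumulant tends to zero.

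## 1. Introduction

The accuracy of kriging depends mainly on the variogram $\gamma(u)=E\{X(u)-X(0)\}^2$ near the origin (Stein, 1999). A standard local model is

$$\gamma(u)=cu^{\alpha_0}+O(u^{\alpha_0+\alpha_1}),\qquad u\downarrow0. \tag{1}$$

If the spectral density has an algebraic tail, its decay rate is $\alpha_0+1$. For Gaussian processes, estimation of $\alpha_0$ has been studied on grids (Constantine and Hall, 1994; Kent and Wood, 1997) and at irregular locations in a fixed domain (Loh, 2015).

Yang and Zhu (2015), henceforth YZ, consider irregular locations in a growing domain. There, small lags are seen only through pairs of locations that happen to be close. They regress log empirical variograms on log lags and state the mean-squared error bound $N^{-2\alpha_1/(2\alpha_1+1)}(\log N)^{-2}$. They introduce their method for Gaussian processes, but the conditions of their asymptotic theory allow linear processes

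$$X(s)=\int a(s-t)\,dZ(t), \tag{2}$$

where $Z$ is any centred Lévy process with four moments.

Gneiting et al. (2012) note the lack of a general non-Gaussian theory for the fractal index. Bennedsen (2020) shows that the Gaussian rate on a grid persists under volatility modulation. For (2), sample autocovariances keep the rate $\sqrt N$ under lattice and renewal sampling (Cohen and Lindner, 2013; Brandes and Curato, 2019). Benassi et al. (2004) and Basse-O'Connor et al. (2017) study roughness and power variations when $a$ has a prescribed power singularity. Jacod and Reiß (2014) show that jumps can worsen a minimax rate in a different problem, the estimation of integrated volatility. We know of no earlier non-Gaussian lower bound for $\alpha_0$ in the model (1)–(2) under Poisson sampling.

We prove that the worst case in this model is polynomially harder than the Gaussian case, for every estimator. When $\alpha_1=1$, the minimax mean-squared error changes from $N^{-2/3}$ to $N^{-1/2}$, up to logarithms. The loss already occurs for normal inverse Gaussian (NIG) noise, a standard non-Gaussian model in geostatistics (Wallin and Bolin, 2015). Variogram regression with suitably enlarged lags attains the optimal exponent.

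Section 2 describes the estimator and the idea of the lower bound. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the appendices.

## 2. Methodology

We observe the points $s_i$ of a unit-rate Poisson process on $[0,N]$, independent of $X$, and the values $X(s_i)$.

### 2.1 Estimation of the fractal index

Let

$$T(h)=\frac1{Nh}\sum_{h<s_j-s_i\le2h}\{X(s_j)-X(s_i)\}^2 .$$

Define $\hat\alpha_0(h)$ as $\log_2\{T(2h)/T(h)\}$, projected onto the parameter interval $[\alpha_-,\alpha_+]$. Set it to $\alpha_-$ if either statistic vanishes. This is a two-lag version of the YZ estimator.

An increment at lag $h$ can have excess kurtosis of order $\kappa/h$, where $\kappa$ is the fourth cumulant of $Z(1)$. The relative variance of $T(h)$ therefore has a term $\kappa/(Nh^2)$ besides the Gaussian term $1/(Nh)$. The question is whether another statistic can avoid this term.

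### 2.2 Normal inverse Gaussian noise

For $\kappa>0$, put $\lambda=3/(2\kappa)$ and

$$\nu(v)=(\lambda/\pi)^{1/2}v^{-3/2}e^{-\lambda v},\qquad v>0 .$$

Let $Z_\kappa$ be Brownian motion time-changed by the driftless subordinator with Lévy density $\nu$. This is the symmetric NIG process with variance 1 and fourth cumulant $\kappa$. With this noise,

$$X(s)=\sum_j\sqrt{v_j}\,z_j\,a(s-t_j), \tag{3}$$

where the *jumps* $(t_j,v_j)$ form a Poisson process of intensity $dt\,\nu(v)dv$, and the $z_j$ are independent standard normal variables.

### 2.3 Two kernels that are hard to distinguish

We change the exponent in (1) by $\delta=h^{\alpha_1}$ at lags below $h$. This device comes from Hall and Welsh (1984) and Giraitis et al. (1997). The difficulty here is to realize the change in a single kernel while leaving the whole non-Gaussian law almost unchanged. We use three ideas.

1. The change is carried by narrow bumps in the kernel. The rest of the kernel is rough everywhere, so that other jumps conceal the position of any given jump.
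2. The bumps are sheared in a way that preserves the distribution of their values. A single location that meets a bump then carries almost no information. Only about $Nh^2$ large jumps place a bump over a close pair.
3. NIG noise also has infinitely many small jumps. To cancel their effect, each bump of height 2 comes with two bumps of height 1 sheared in the opposite direction. Small jumps respond to the sum of the heights, and $2=1+1$. The variogram responds to the sum of their squares, and $4\ne1+1$.

## 3. Asymptotic Results

Fix $1\le\alpha_-<\alpha_+<2$ and $0<\alpha_1\le1$. Fix a constant $L$ that is sufficiently large in terms of these three numbers. For $0\le\kappa\le L$, let $\mathcal P(\kappa)$ be the class of processes satisfying the following conditions.

- **(A.1)** $X$ has the form (2) with $a\in L^2$. The Lévy process $Z$ has $EZ(1)=0$, $EZ(1)^2=1$ and fourth cumulant at most $\kappa$.
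- **(A.2)** The covariance $C$ is absolutely continuous, and $\int|C'|\le L$.
- **(A.3)** For some $\alpha_0\in[\alpha_-,\alpha_+]$ and $c\in[1/L,L]$, we have $|\gamma(u)-cu^{\alpha_0}|\le Lu^{\alpha_0+\alpha_1}$ for $0<u\le1$.

The lower bounds hold under a further restriction.

- **(A.4)** The kernel $a$ is continuous, is supported in $[-20,20]$, and satisfies $|a|\le L$. The covariance is continuously differentiable with $|C'|\le L$.

Condition (A.1) is a quantitative form of (C.1) in YZ. Condition (A.4) implies their (C.2) and (C.3) with uniform constants, and their remaining condition concerns only the design. Their (C.3) makes $C'$ bounded, so it already forces $\alpha_0\ge1$.

Put

$$h_N=\max\Big\{N^{-\frac1{2\alpha_1+1}},(\kappa/N)^{\frac1{2\alpha_1+2}}\Big\},\qquad r_N(\kappa)=h_N^{2\alpha_1}=\max\Big\{N^{-\frac{2\alpha_1}{2\alpha_1+1}},(\kappa/N)^{\frac{\alpha_1}{\alpha_1+1}}\Big\}.$$

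The results below hold for $N\ge N_0$. The number $N_0$, the exponent $A$ and the constants implicit in $\lesssim$ depend only on $(\alpha_-,\alpha_+,\alpha_1,L)$. In particular, $\kappa$ may vary with $N$.

**Theorem 1.** For $0\le\kappa\le L$,

$$\sup_{\mathcal P(\kappa)}E\{\hat\alpha_0(h_N)-\alpha_0\}^2\lesssim r_N(\kappa).$$

**Theorem 2.** Let $0<\kappa\le L$ and $Z=Z_\kappa$. There is $A<\infty$ such that every estimator $\tilde\alpha$ satisfies

$$\sup_aE(\tilde\alpha-\alpha_0)^2\gtrsim(\log N)^{-A}\,r_N(\kappa),$$

where the supremum is over kernels satisfying (A.2)–(A.4).

**Remark 1.** The estimator in Theorem 2 may use the exact law of the noise. Likelihood methods, robust variograms and power variations are all subject to the bound.

**Theorem 3.** Let $Z$ be Brownian motion. With the same supremum, every estimator satisfies

$$\sup_aE(\tilde\alpha-\alpha_0)^2\gtrsim N^{-2\alpha_1/(2\alpha_1+1)}.$$

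Together, the three theorems give the following.

**Corollary 4.** Let $R_N(\kappa)$ be the minimax mean-squared error over $\mathcal P(\kappa)$. If $N^{-1/(2\alpha_1+1)}\le\kappa\le L$, as is eventually the case for fixed $\kappa\in(0,L]$, then

$$(\log N)^{-A}(\kappa/N)^{\alpha_1/(\alpha_1+1)}\lesssim R_N(\kappa)\lesssim(\kappa/N)^{\alpha_1/(\alpha_1+1)} .$$

If $0\le\kappa\le N^{-1/(2\alpha_1+1)}$, then $R_N(\kappa)\asymp N^{-2\alpha_1/(2\alpha_1+1)}$.

**Remark 2.** Theorem 1 of YZ is stated without explicit uniformity. Theorem 2 shows that no estimator attains its polynomial rate uniformly under their conditions on the process. Theorem 3 shows that its factor $(\log N)^{-2}$ cannot be attained uniformly even for Gaussian processes. That factor arises from treating the centred log lags as being of order $\log N$, whereas they are bounded when all lags have the same order. Theorem 3 also shows that higher-order differences, suggested in Remark 2 of YZ, cannot remove the dependence on $\alpha_1$ without further assumptions.

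## 4. Discussion Remarks

Bounded kurtosis of the noise does not make fractal index estimation as easy as in the Gaussian case. The worst-case effective sample size at lag $h$ is $Nh\min(1,h/\kappa)$, up to logarithms. For $\alpha_1=1$ and fixed $\kappa>0$, this calls for lags of order $N^{-1/4}$ instead of $N^{-1/3}$.

Our bounds are minimax, and faster rates may be possible when the form of the kernel is known. We have not determined whether the logarithmic factor in Theorem 2 can be removed. The range $\alpha_0<1$ and higher dimensions are not treated.

## Appendix A. Proof of Theorem 1

Write $\nabla_uF=F(\cdot+u)-F$ and $\hat F(\omega)=\int F(t)e^{-i\omega t}dt$. A kernel $F$ has variogram

$$\gamma[F](u)=\|\nabla_uF\|_2^2=\frac1\pi\int|\hat F(\omega)|^2(1-\cos\omega u)\,d\omega .$$

Averaging over $u\in(0,x)$ gives

$$\int_{|\omega|>2/x}|\hat a|^2\lesssim x^{\alpha_0},\qquad0<x\le1. \tag{4}$$

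Split the frequencies into $\{|\omega|\le2/u\}$ and dyadic shells. The Hausdorff–Young and Hölder inequalities give

$$\|\nabla_ua\|_4\lesssim\sum_{j\ge0}(2^j/u)^{1/4}(2^{-j}u)^{\alpha_0/2}\lesssim u^{\alpha_0/2-1/4}.$$

Let $u,u'\in(h,2h]$ and $r(s)=\operatorname{Cov}\{\nabla_uX(0),\nabla_{u'}X(s)\}$. Let $\kappa_4\in[0,\kappa]$ be the fourth cumulant of $Z(1)$. The fourth-moment formula for (2) (Brandes and Curato, 2019, Lemma 4.1) gives

$$\operatorname{Cov}\big[\{\nabla_uX(0)\}^2,\{\nabla_{u'}X(s)\}^2\big]=2r(s)^2+\kappa_4\int\{\nabla_ua(t)\}^2\{\nabla_{u'}a(t+s)\}^2dt. \tag{5}$$

Hence $E\{\nabla_uX(0)\}^4\lesssim h^{2\alpha_0}(1+\kappa/h)$. Also $|r|\lesssim h^{\alpha_0}$ and $\int|r|\le2u'\int|C'|\lesssim h$. So (5) is nonnegative, and its integral over $s$ is $O(h^{\alpha_0+1}+\kappa h^{2\alpha_0})$.

Apply the Mecke formula to $T(h)^2$, separating pairs that share two, one or no locations. This gives

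$$(Nh)^2\operatorname{Var}T(h)\lesssim(Nh+Nh^2)h^{2\alpha_0}(1+\kappa/h)+Nh^2(h^{\alpha_0+1}+\kappa h^{2\alpha_0}).$$

Moreover,

$$ET(h)=\frac1h\int_h^{2h}\Big(1-\frac uN\Big)\gamma(u)\,du=\{1+O(h^{\alpha_1})\}\,ch^{\alpha_0}\int_1^2y^{\alpha_0}dy .$$

Since $\alpha_0<2$, the mean-squared relative error of $T(h)$ about $ch^{\alpha_0}\int_1^2y^{\alpha_0}dy$ is

$$O\Big(h^{2\alpha_1}+\frac1{Nh}+\frac\kappa{Nh^2}\Big).$$

The same holds for $T(2h)$. The error of $\hat\alpha_0(h)$ is at most a constant times the sum of the two absolute relative errors. This follows from the mean value theorem when both are below $1/2$, and from the projection otherwise. Take $h=h_N$. ∎

## Appendix B. Proof of Theorem 2

Fix $\alpha\in(\alpha_-,\alpha_+)$, and let $N^{-1}\le h\le N^{-1/5}$. Put

$$\beta=\alpha_1,\quad\varepsilon=(\alpha-1)/4,\quad\ell=\log N,\quad\delta=h^\beta,\quad\eta=\delta\ell^2 .$$

Note that $h\le\eta\to0$. We write $x\preceq y$ if $x\lesssim\ell^{p}y$ for some fixed $p$. We shall construct kernels $a_0,a_1$ with fractal indices $\alpha$ and $\alpha-\delta$ whose observation laws satisfy

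$$H^2(\mathbb P_0,\mathbb P_1)\le o(1)+\ell^{p}Nh^{2\beta+1}\min(1,\lambda h) \tag{6}$$

for some fixed $p$.

Here $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$ for finite measures. We use the following standard facts.

- $H^2$ is jointly convex, decreases under Markov kernels, and is subadditive over products of probability measures.
- For Poisson processes, $H^2$ is at most the value of $H^2$ for their intensities.
- For densities $p$ and $q$, we have $H^2\le\int(p-q)^2/(p+q)\le2H^2$ and $|p-q|\le\frac12(p+q)|\log(p/q)|$.
- $H^2\{\mathcal N(x,I),\mathcal N(x',I)\}\le|x-x'|^2$, and $H^2\{\mathcal N(0,\Lambda),\mathcal N(0,\Lambda')\}\lesssim\|\Lambda^{-1/2}(\Lambda'-\Lambda)\Lambda^{-1/2}\|_F^2$.

### B.1 Sheared bumps

Let $\Psi(x)=\exp\{-1/(1-x^2)\}$ and $k(x)=(1-x^2)^2$ on $(-1,1)$. For small $\vartheta\ge0$, define $\psi_\vartheta$ to be zero outside $(-1,1)$ and

$$\psi_\vartheta(\tau)=\Psi(x),\qquad\tau=x+\vartheta k(x).$$

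Since $k$ is even, each upper level set is merely translated. Thus all the $\psi_\vartheta$ are equimeasurable. Differentiation at fixed $\tau$ gives

$$\partial_\vartheta\log\psi_\vartheta(\tau)=\frac{2x}{1+\vartheta k'(x)},\qquad\text{so that}\qquad\partial_\vartheta\log\psi_\vartheta(\tau)\,d\tau=2x\,dx. \tag{7}$$

In particular, $\log(\psi_\vartheta/\Psi)$ is jointly analytic in $(\vartheta,\tau)$, up to and including $\tau=\pm1$.

Call a family of functions *Gevrey* if $\sup|F^{(p)}|\le K^{p+1}p!^2$ for all $p$, with a common $K$. The function $\Psi$ is Gevrey, and hence so is the family $\psi_\vartheta$.

**Lemma 1.**

(a) Let $I(\vartheta)=\int_0^\infty\gamma[\psi_\vartheta](u)u^{-1-\alpha}du$. There are arbitrarily small $\vartheta_0>0$ with $I'(\vartheta_0)>0$.

(b) Let $\vartheta_0$ and $\vartheta_1=\vartheta_0+\eta$ be small, let $0<u<2$, and put $\mathbf c_j(\tau)=(\psi_{\vartheta_j}(\tau),\psi_{\vartheta_j}(\tau+u))$. There are an increasing, piecewise $C^1$ bijection $\Phi$ of $(-1-u,1)$ and a function $r>0$ such that, uniformly in $u$,

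$$\mathbf c_1(\Phi(\tau))=r(\tau)\mathbf c_0(\tau),\qquad|\Phi(\tau)-\tau|+|\Phi'(\tau)-1|+|r(\tau)-1|\lesssim\eta .$$

*Proof.* (a) The Riesz rearrangement inequality, applied with the indicator of $(-y,y)$, gives $\int_0^y(\gamma[\psi_\vartheta]-\gamma[\psi_0])\ge0$. For $\vartheta>0$ and small $y$ the inequality is strict, because

$$\int\psi_\vartheta'^2=\int\frac{\Psi'^2}{1-\vartheta^2k'^2}>\int\Psi'^2 .$$

Integrating against $y^{-2-\alpha}dy$ gives $I(\vartheta)>I(0)$. Now use the mean value theorem.

(b) Outside $(-1,1-u)$ only one coordinate is nonzero. There we take $\Phi(\tau)=\tau$ and use (7).

On $(-1,1-u)$, put

$$F_\vartheta(\tau)=\{\log\psi_\vartheta(\tau)-\log\psi_\vartheta(\tau+u)\}/u,\qquad y=\min(1+\tau,1-\tau-u).$$

For small $\vartheta$ we have $-(\log\psi_\vartheta)''\asymp(1+\tau)^{-3}+(1-\tau)^{-3}$. The derivative $F_\vartheta'$ is the average of this function over $[\tau,\tau+u]$. Therefore

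$$F_\vartheta'\gtrsim y^{-2},\qquad|F_\vartheta''|\lesssim F_\vartheta'/y,\qquad|(\log\psi_\vartheta)'(\tau)|\lesssim y^{-2},$$

and $F_\vartheta$ maps the interval onto $\mathbb R$. By (7), $\partial_\vartheta F_\vartheta$ and $\partial_\vartheta F_\vartheta'$ are bounded uniformly in $u$. With $V=-\partial_\vartheta F_\vartheta/F_\vartheta'$, the functions $V$, $V'$ and $V(\log\psi_\vartheta)'$ are therefore bounded.

The maps $\Phi_\vartheta=F_\vartheta^{-1}\circ F_{\vartheta_0}$ preserve the ratio of the two coordinates, and they form the flow of $V$. So $\Phi_\vartheta$, $\log\Phi_\vartheta'$ and $\log\psi_\vartheta\circ\Phi_\vartheta$ have bounded $\vartheta$-derivatives. Take $\Phi=\Phi_{\vartheta_1}$. ∎

### B.2 The change in the variogram

Fix a small $\vartheta_0$ as in Lemma 1(a), and put $\vartheta_1=\vartheta_0+\eta$. Define

$$W=\frac{\gamma[\psi_{\vartheta_1}]-\gamma[\psi_{\vartheta_0}]}\eta,\qquad U=\frac{|\hat\psi_{\vartheta_1}|^2-|\hat\psi_{\vartheta_0}|^2}\eta,\qquad M(s)=\int_0^\infty W(y)y^{-1-s}dy .$$

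The function $W$ is even and vanishes at zero. By equimeasurability, it is supported in $[-2,2]$. It is Gevrey uniformly in $\eta$, since it is an average of convolutions of $\psi_\vartheta$ with bounded functions. The function $U=-\hat W/2$ decays faster than any power, also uniformly. Finally, $M(\alpha)\to I'(\vartheta_0)>0$.

Choose a Gevrey function $0\le\zeta\le1$ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$. Set

$$\rho_\infty(w)=\frac{w^\alpha\{(h/w)^\delta-1\}}{M(\alpha)},\qquad\rho(w)=\zeta(w/h)\big[\rho_\infty(w)+t_*\delta h^\alpha\{1-\zeta(w/h)\}\big],$$

where $t_*=O(1)$ is chosen so that $\int_0^\infty(\rho_\infty-\rho)w^{-3}dw=0$. Define

$$D(u)=\int_0^\infty\rho(w)W(u/w)\frac{dw}w,\qquad d(\omega)=-\tfrac12\hat D(\omega)=\int_0^\infty\rho(w)U(w\omega)\,dw .$$

The function $D$ vanishes at zero and outside $[-4h,4h]$.

**Lemma 2.** With $c_N=h^\delta M(\alpha-\delta)/M(\alpha)\to1$,

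$$u^\alpha+D(u)=c_Nu^{\alpha-\delta}+O(u^{\alpha+\beta}), \tag{8}$$

$$|d(\omega)|\lesssim\delta(1+|\omega|)^{-1-\alpha}(1+h|\omega|)^\varepsilon,\qquad d(\omega)\ge-O(\delta)(1+|\omega|)^{-1-\alpha}. \tag{9}$$

*Proof.* With $\rho_\infty$ in place of $\rho$, the integral defining $D$ equals $c_Nu^{\alpha-\delta}-u^\alpha$. The difference $\rho_\infty-\rho$ is supported in $[h,\infty)$, where it is $O[\delta w^\alpha\{1+\log(w/h)\}]$.

For $u\le h$, use $W(y)=W''(0)y^2/2+O(y^4)$ and the choice of $t_*$. The error is $O(\delta h^{\alpha-4}u^4)$. For $u>h$, use $|W(y)|\lesssim y^21_{|y|\le2}$. The error is $O[\delta u^\alpha\{1+\log(u/h)\}]$. Both errors are $O(u^{\alpha+\beta})$, which proves (8).

The first bound in (9) follows from $|\rho(w)|\lesssim\delta w^\alpha(h/w)^\varepsilon1_{w\le2h}$. It implies the second when $h|\omega|\le1$. When $h|\omega|>1$, substituting $y=w|\omega|$ gives

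$$|\omega|^{1+\alpha}d(\omega)=\frac{(h|\omega|)^\delta-1}{M(\alpha)}\int_0^\infty y^{\alpha-\delta}U(y)\,dy+O(\delta).$$

Since $W(u)=\pi^{-1}\int U(y)(1-\cos yu)\,dy$, the last integral is a positive multiple of $M(\alpha-\delta)>0$. ∎

### B.3 The kernels

We first construct the rough part of the kernel. Let $\chi(t)=\cos(t/4)1_{|t|\le2\pi}$, and consider

$$b=\chi F,\qquad F(t)=\sum_{j\in\mathbb Z}c_j\xi_je^{ijt},\qquad c_{-j}=c_j\ge0,\quad\xi_{-j}=\bar\xi_j,\quad|\xi_j|=1 .$$

**Lemma 3.** There is an even sequence $f(j)\asymp(1+|j|)^{-1-\alpha}$, depending only on $\alpha$, with the following properties.

(a) Suppose that $\sum c_j^2=\sum f(j)$ and $c_j^2\lesssim(1+|j|)^{-1-\alpha+\varepsilon}$. Then $b$ is continuous, $|b|\lesssim1$, and for $0<u\le1$,

$$\gamma[b](u)=u^\alpha+4\pi\sum_j\{c_j^2-f(j)\}(1-\cos ju)+O(u^3).$$

(b) If $\sup_j|c_j^2/f(j)-1|$ is small enough, the $\xi_j$ can be chosen so that

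$$|\hat b(\omega)|^2\gtrsim(1+|\omega|)^{-1-\alpha},\qquad\|\nabla_ub\|_\infty^2\lesssim u^\alpha\log(2+1/u). \tag{10}$$

*Proof.* (a) Since $\alpha-\varepsilon>1$, we have $\sum c_j\lesssim1$. The sum $\sum_p\chi(t+2\pi p)\chi(t+u+2\pi p)$ equals $\cos(u/4)$ on $[0,2\pi-u]$, and it is $1+O(u^2)$ everywhere. It follows that

$$\gamma[b](u)=4\pi\sum c_j^2(1-\cos ju)+\frac{\pi u^2}8\sum c_j^2+O(u^3). \tag{11}$$

For a large integer $Q$, take

$$f(j)=K_0\big\{(Q^2+j^2)^{-(1+\alpha)/2}+tQ^2(Q^2+j^2)^{-(3+\alpha)/2}\big\}.$$

Use Poisson summation and the expansion of the Matérn covariance at zero. For a suitable $K_0=K_0(\alpha)$ and $c_j^2=f(j)$, the right side of (11) is $u^\alpha+qu^2+O(u^3)$, where

$$q=Q^{2-\alpha}\{tK_2-K_1+(1+t)o(1)\}\quad\text{as }Q\to\infty,$$

with $K_1,K_2>0$. Since $q$ is affine in $t$, we can choose $t=t(Q)\to K_1/K_2$ so that $q=0$.

(b) We adapt the random phase argument of Salem and Zygmund (1954). Let $\phi_1,\phi_2,\dots$ be independent and uniform on $[0,2\pi]$. For $j\ge0$, put

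$$\xi_j=\exp\Big[i\sum_{p\ge1}\phi_p\min\{1,2(1-|j/Q-p|)_+\}\Big].$$

Then $|\xi_{j+1}-\xi_j|\lesssim1/Q$, and $E\xi_j=0$ for $j\ge Q/2$. Within each residue class modulo $2Q$, these variables are independent. Hoeffding's inequality, Bernstein's inequality for trigonometric polynomials and a union bound give a realization with

$$\sup_t\Big|\sum_{2^p\le j<2^{p+1}}c_j\xi_je^{ijt}\Big|\le K(Q)\,2^{-p\alpha/2}\sqrt{p+1}\qquad\text{for all }p\ge0 .$$

Summing against $\min(1,2^pu)$ proves the second bound in (10).

For the first bound, note that $\hat b(\omega)=\sum c_j\xi_j\hat\chi(\omega-j)$, that $\sum\hat\chi(\omega-j)=2\pi$, and that $|\hat\chi(\omega)|\lesssim(1+|\omega|)^{-2}$. Let $j_0$ be the integer nearest to $\omega$. We bound $\sum_j|c_j\xi_j-c_{j_0}\xi_{j_0}||\hat\chi(\omega-j)|$ in three parts, with constants independent of $Q$.

- The terms with $|j-j_0|\le\sqrt Q$ contribute $O(Q^{-1/2})c_{j_0}$, because $\xi_j$ and $\log f(j)$ have increments $O(1/Q)$.
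- The other terms with $Q+|j|\ge(Q+|j_0|)/2$ have $c_j\lesssim c_{j_0}$, so they also contribute $O(Q^{-1/2})c_{j_0}$.
- The remaining terms contribute $O\{(Q+|j_0|)^{-2}\sum c_j\}=O(Q^{-1})c_{j_0}$.

Thus $|\hat b(\omega)|\ge c_{j_0}$ once $Q$ is fixed large enough. ∎

We now add the bumps. Put $n=\ell^3$, $u_0=N^{-10}$ and $\rho_+(w)=\rho(w)\{1-\zeta(w/u_0)\}$. Use the widths $w_k=2he^{-k/n}$, $k\ge1$, that exceed $u_0$. There are $O(\ell^4)$ of them. Define $A_k\ge0$ by

$$2\eta A_k^2w_k=|\rho_+(w_k)|/n,\qquad\text{so that}\qquad A_k^2\lesssim w_k^{\alpha-1}/(n\ell).$$

Place centres $t_{ke}$, $e=1,2,3$, in $[10.5,11.5]$ with equal spacing $\Delta\gtrsim\ell^{-4}$. Let $(\mu_1,\mu_2,\mu_3)=(2,1,1)$. Under hypothesis $\theta\in\{0,1\}$, bump $(k,e)$ is

$$\mu_eA_k\psi_\vartheta\{(t-t_{ke})/w_k\}.$$

If $\rho_+(w_k)\ge0$, take $\vartheta=\vartheta_\theta$ for $e=1$ and $\vartheta=\vartheta_{1-\theta}$ for $e=2,3$. Otherwise reverse these choices.

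Let $g_\theta$ be the sum of the bumps. Let $P_\theta$ be the sum of the squared moduli of their Fourier transforms. Then

$$P_\theta(\omega)\lesssim\ell^{-1}(1+|\omega|)^{-1-\alpha},\qquad(P_1-P_0)(\omega)=\frac1n\sum_k\rho_+(w_k)w_kU(w_k\omega).$$

We claim that

$$\sum_{j\in\mathbb Z}|P_1(j)-P_0(j)-d(j)|\lesssim N^{-10}. \tag{12}$$

Let $d_+$ be $d$ with $\rho_+$ in place of $\rho$. Then $\sum_j|d(j)-d_+(j)|\lesssim\int_0^{2u_0}|\rho|\,dw/w\lesssim u_0$.

The function $y\mapsto\rho_+(2he^{-y})W(ue^y/2h)$ is Gevrey uniformly in $u$ and $N$, and its support has length $O(\ell)$. Its Fourier transform at $x$ is therefore $O(\ell e^{-c\sqrt{|x|}})$. By Poisson summation, its Riemann sum with step $1/n$ has error $O(\ell e^{-c\ell^{3/2}})$. Taking the Fourier transform over $|u|\le4h$ gives the same bound for $P_1-P_0-d_+$. That function is also $O\{(1+u_0|\omega|)^{-2}\}$. Summing the smaller of the two bounds proves (12).

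For $j\ne0$, put

$$c_{\theta j}^2=f(j)+\{\theta d(j)-P_\theta(j)\}/(4\pi^2).$$

Determine $c_{\theta0}^2=f(0)+o(1)$ from $\sum_jc_{\theta j}^2=\sum_jf(j)$. By (9), all these numbers are positive. Choose the phases for $(c_{0j})$ by Lemma 3(b), and use the same phases for both hypotheses. This defines $b_0$ and $b_1$. Our kernels are

$$a_\theta=b_\theta+g_\theta .$$

The function $b=b_0$ satisfies (10), and (12) gives

$$\|b_1-b_0\|_2^2\le2\pi\sum_j|c_{1j}^2-c_{0j}^2|\lesssim N^{-10}. \tag{13}$$

It remains to check the conditions. For $u\le1$, Lemma 3(a) and Poisson summation give

$$\gamma[b_\theta](u)=u^\alpha+\theta D(u)-\sum_{\text{bumps}}\gamma[\text{bump}](u)+O(u^3).$$

The supports of $b_\theta$ and $g_\theta$ are more than 1 apart, so their variograms add. For $u\le\Delta/2$, the sum over bumps equals $\gamma[g_\theta](u)$. For $u>\Delta/2$, both quantities are $O(h^\alpha)=O(u^3)$. Hence

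$$\gamma[a_\theta](u)=u^\alpha+\theta D(u)+O(u^3).$$

By (8), condition (A.3) holds with index $\alpha-\theta\delta$. By (4), $\int|\omega||\hat a_\theta|^2\lesssim1$, so $C'$ is continuous and bounded. The kernels are bounded and supported in $[-2\pi,12]$. Thus (A.2) and (A.4) hold as well.

### B.4 Clusters of locations

Condition on the locations, and split them into *clusters* at gaps longer than 20. Observations in different clusters are independent. For a cluster $s_1<\dots<s_m$ and a function $F$, write $F[t]=(F(s_i-t))_{i\le m}$. Put

$$\Sigma=\int b[t]b[t]^\top dt,\qquad|x|_\Sigma^2=x^\top\Sigma^{-1}x .$$

**Lemma 4.** If $b$ satisfies the first bound in (10), then

$$|x|_\Sigma\lesssim m\Big(\max_i|x_i|+\max_{i\ne j}\frac{|x_i-x_j|}{|s_i-s_j|^{\alpha/2}}\Big).$$

*Proof.* Let $F$ interpolate linearly between the points $(s_i,x_i)$ and vanish outside $(s_1-1,s_m+1)$. Then $|\hat F|\lesssim m\max|x_i|$. A linear piece of length $u$ and increment $y$ contributes at most $|y|\min\{1,2/(u|\omega|)\}$ to $|\omega\hat F(\omega)|$. Also,

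$$\int|\omega|^{\alpha-1}\min\{1,(u\omega)^{-2}\}\,d\omega\lesssim u^{-\alpha}.$$

So $\|\hat F/\hat b\|_2$ is bounded by the right side of the lemma.

For $w\in\mathbb R^m$, put $\tilde w(\omega)=\sum w_ie^{i\omega s_i}$. Then $2\pi w^\top x=\int\hat F\tilde w$ and $2\pi w^\top\Sigma w=\int|\hat b\tilde w|^2$. The Cauchy–Schwarz inequality completes the proof. ∎

With probability $1-o(1)$, there are at most $2N$ locations, all gaps exceed $N^{-2}$, and every cluster has $m\lesssim\ell$. The rest of Appendix B works on this event. Expectations of the resulting nonnegative bounds are taken over all configurations, using the Mecke formula.

Lemma 4 and (10) give $|b[t]|_\Sigma^2\lesssim\ell^3$. For $N^{-2}\le y\le1$, let

$$\Omega_i(y)=y+\sum_{p\ne q}\min\{1,(y/|s_p-s_q|)^\alpha\},$$

where the sum is over locations whose distance from $s_i$ is between 1 and 20. Since $\alpha>1$, we have $E\Omega_i(y)\lesssim y$, even given the locations within distance 1 of $s_i$.

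If $s_i-t\in[10,12]$, then $b[t]$ vanishes except at locations whose distance from $s_i$ is between 3 and 19. So if $s_i-t$ and $s_i-t'$ lie in $[10,12]$ and $|t-t'|\lesssim y$, Lemma 4 and (10) give

$$|b[t]-b[t']|_\Sigma^2\preceq\Omega_i(y). \tag{14}$$

Let

$$J_{ik}=\{t:|s_i-t-t_{ke}|<w_k\text{ for some }e\},\qquad J=\bigcup_{i,k}J_{ik}.$$

Then $g_\theta[t]=0$ for $t\notin J$, and $|J|\lesssim\ell^4h$. Form a graph on the pairs $(i,k)$ by joining two of them when their sets intersect. Its components are of three types.

- **Type I:** a single vertex.
- **Type II:** two vertices $(i,k)$ and $(j,k)$ with $|s_i-s_j|<2w_k$.
- **Type III:** any other component.

If $\lambda h\le1$, call a jump $(t,v)$ *special* when $t$ belongs to a set $J_{ik}$ of type I or II and $\mu_e^2v>\lambda h^2$. Here $e$ is the index of the bump involved. If $\lambda h>1$, no jump is special.

**Background noise.** Let $v_0=(\lambda\ell^{16})^{-1}$. Put $\lambda_0=\int_{v_0}^\infty\nu\asymp\lambda\ell^8$ and $\sigma^2=v_0\lambda_0\asymp\ell^{-8}$. We claim that, with probability $1-O(N^{-3})$,

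$$\sum_{t_j\notin J,\ v_j\ge v_0}v_jb[t_j]b[t_j]^\top\ge\tfrac12\sigma^2\Sigma. \tag{15}$$

To see this, replace each $v_j$ in the sum by $1/\lambda_0$, and multiply on both sides by $\Sigma^{-1/2}$. The mean of the resulting matrix is $I-O(|J|\ell^3)$. Each entry is a Poisson sum whose summands and variance are $O(\ell^3/\lambda_0)$. By Bernstein's inequality, an entry deviates from its mean by more than $1/(4m)$ with probability at most $2e^{-c\ell^3}$. This proves (15).

Let $Y_\theta$ be the observation vector of the cluster under $a_\theta$. Define an intermediate vector $Y'$ by (3), using the kernel $b+g_1$ for special jumps and $b+g_0$ for all others. We compare $Y'$ first with $Y_1$ and then with $Y_0$.

### B.5 Jumps that are not special

Given all the $(t_j,v_j)$, we can write $Y'=\sum z_jx_j$ and $Y_1=\sum z_jx_j'$ with fixed vectors $x_j,x_j'$. Put $\Lambda=\sum x_jx_j^\top$ and $\epsilon^2=\sum|\Lambda^{-1/2}(x_j'-x_j)|^2$. After standardization by $\Lambda$, the two covariance matrices differ by at most $2\epsilon+\epsilon^2$ in Frobenius norm. Since $H^2\le2$, the conditional value of $H^2$ is $O(\epsilon^2)$. By (15) and convexity,

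$$H^2(Y',Y_1)\preceq N^{-3}+\int|(b_1-b_0)[t]|_\Sigma^2dt+\iint_{\text{not special}}|(g_1-g_0)[t]|_\Sigma^2\,v\nu(v)\,dv\,dt .$$

By (13) and Lemma 4, the first integral is $\preceq N^{-6}$.

The part of $g_1-g_0$ at width $w_k$ is $O(\eta A_k)$, and its Lipschitz constant is $O(\eta A_k/w_k)$. Put

$$q_k(u)=|u|^{-\alpha}\min(1,u^2/w_k^2)\,1_{|u|<\Delta/2},\qquad\text{so that}\quad\int q_k\lesssim w_k^{1-\alpha}.$$

We have $\int_0^\infty v\nu=1$ and $\int_0^{\lambda h^2}v\nu\lesssim\lambda h$. Lemma 4 therefore bounds the double integral by

$$\preceq\eta^2\sum_{i,k}w_k^\alpha\Big\{1+\sum_{j\ne i}q_k(s_j-s_i)\Big\}\big\{\min(1,\lambda h)+1_{(i,k)\text{ of type III}}\big\}.$$

Let $\mathcal D$ be the set of real numbers within $8h$ of a difference of two centres, possibly equal. Then $|\mathcal D|\preceq h$. Suppose that $(i,k)$ has type III. Following at most two edges from it shows that one of two things happens:

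- some location $s_l$ has $s_l-s_i\in\mathcal D$ and $|s_l-s_i|\ge\Delta/2$;
- two other locations lie within $8h$ of $s_i$.

In either case there is $l\ne i$ with $s_l-s_i\in\mathcal D$. Moreover, $l$ can be chosen different from any given $j$ with $q_k(s_j-s_i)\ne0$. In the Mecke formula, the type III indicator thus contributes a factor $\preceq h$. Since $\lambda\gtrsim1$,

$$E\sum_{\text{clusters}}H^2(Y',Y_1)\preceq N^{-2}+N\eta^2h\min(1,\lambda h). \tag{16}$$

If $\lambda h>1$, then $Y'=Y_0$, and (6) follows. From now on assume $\lambda h\le1$.

### B.6 Special jumps

The number of special jumps in a cluster is Poisson with mean at most $|J|\int_{\lambda h^2/4}^\infty\nu\lesssim\ell^4$. It exceeds $\ell^5$ with probability $O(N^{-3})$.

We give each special jump its own share of the background noise. Put

$$\Gamma=\sigma^2\Sigma/(2\ell^5),\qquad B=\sqrt v\,\Gamma^{-1/2}b[t],\qquad y=zB+G,$$

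where the vectors $G\sim\mathcal N(0,I_m)$ are independent across jumps. Then $|B|^2\preceq v$. Under the conditions of (14), the values $B,B'$ at $t,t'$ satisfy $|B-B'|^2\preceq v\Omega_i(\cdot)$, with the argument of $\Omega_i$ as in (14).

Below we define a *record* of each special jump. The record contains $y$, and it determines $\sqrt v\,z\,g_\theta[t]$ by a rule that does not depend on $\theta$. The records form a Poisson process. Let $\Pi_\theta$ be its intensity.

Consider the following Markov kernel, applied to a set of $K$ records.

1. Add up $\sqrt v\,z\,g_\theta[t]+\Gamma^{1/2}y$ over the records.
2. Simulate the pairs $(t_j,v_j)$ that are not special. Compute the conditional covariance $\Lambda$ of their contribution under $b+g_0$.
3. If $\Lambda\ge K\Gamma$, add an independent $\mathcal N(0,\Lambda-K\Gamma)$ vector.

By (15), the condition in step 3 fails with probability $O(N^{-3})$. Up to that error in total variation, the output has the law of $Y_0$ when $\theta=0$, and the law of $Y'$ when $\theta=1$. Hence

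$$H^2(Y_0,Y')\lesssim N^{-3}+H^2(\Pi_0,\Pi_1). \tag{17}$$

Each record also names its component, so the last term is a sum over components. In what follows, $\tau=(s_i-t-t_{ke})/w_k$.

**Type I.** Record $(e,v)$ and $(z\psi_\vartheta(\tau),y)$. Let $p(\cdot\,;c,B)$ be the density of $(zc,zB+G)$. Direct differentiation gives

$$c\,\partial_cp=pS,\qquad S=z^2-1-z\langle y-zB,B\rangle,$$

where $z$ stands for the first coordinate divided by $c$. Let $p',S'$ correspond to $(c,B')$. We claim that

$$\int\frac{(pS-p'S')^2}{p+p'}\lesssim|B-B'|^2(1+|B|^2+|B'|^2). \tag{18}$$

If $|B-B'|\ge1$, bound the left side by $2\int pS^2+2\int p'S'^2$. Otherwise, bound it by

$$2\int p(S-S')^2+\int(p+p')S'^2\log^2(p/p').$$

Under $p$ we have

$$S-S'=-z\langle G,B-B'\rangle+z^2\langle B-B',B'\rangle,\qquad\log(p/p')=z\langle G,B-B'\rangle+\tfrac12z^2|B-B'|^2 .$$

The symmetric identities hold under $p'$. Gaussian moment bounds now give (18).

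For fixed $(e,v)$, the records have intensity $w_k\nu(v)\bar p_\vartheta$, where

$$\bar p_\vartheta=\int_{-1}^1p(\cdot\,;\psi_\vartheta(\tau),B(\tau))\,d\tau .$$

Let a subscript $x$ denote evaluation at $\tau=x+\vartheta k(x)$. By (7),

$$\partial_\vartheta\bar p_\vartheta=\int_0^12x\,(p_xS_x-p_{-x}S_{-x})\,dx,\qquad\bar p_\vartheta\ge\frac12\int_0^1(p_x+p_{-x})\,dx .$$

The points $x$ and $-x$ have the same value $c=\Psi(x)$, and their jump times differ by at most $4h$. The Cauchy–Schwarz inequality, (18) and (14) give

$$\int(\partial_\vartheta\bar p_\vartheta)^2/\bar p_\vartheta\preceq(v+v^2)\,\Omega_i(h).$$

The quantity $H^2(\bar p_{\vartheta_0},\bar p_{\vartheta_1})$ is at most $\eta^2$ times the supremum of this Fisher information. Since $\int(v+v^2)\nu\lesssim1$, the component contributes $\preceq w_k\eta^2\Omega_i(h)$. The expected total over all type I components is therefore

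$$\preceq N\eta^2h^2. \tag{19}$$

**Type II.** Let $s_j=s_i+uw_k$ with $0<u<2$, and take $\Phi$ and $r$ from Lemma 1(b). For a bump with shear $\vartheta_0$, let $(\tau,z)$ be the actual position and normal mark of the jump. For a bump with shear $\vartheta_1$, define $(\tau,z)$ so that the actual position and mark are $(\Phi(\tau),z/r(\tau))$.

Record $(\tau,z,\tilde v,y)$, where $\tilde v=\mu_e^2v$. The index $e$ is not recorded. In all cases, the bump contributes $A_k\sqrt{\tilde v}\,z\,\mathbf c_0(\tau)$ at $(s_i,s_j)$, as the definition of a record requires.

Write $\varphi$ for standard normal densities. Under the two shears, $(\tau,z)$ has intensity

$$p_0=w_k\varphi(z),\qquad p_1=w_k\Phi'(\tau)\,r(\tau)^{-1}\varphi\{z/r(\tau)\}.$$

Lemma 1(b) gives $|\log(p_1/p_0)|\lesssim\eta(1+z^2)$.

Let $B_e(\tau)$ be the value of $B$ for bump $e$. Under shear $\vartheta_1$, the conditional mean of $y$ is $zB_e(\Phi(\tau))/r(\tau)$. Replace it by $zB_e(\tau)$. By Lemma 1(b), (14) and $\int v\nu=1$, the squared Hellinger distance between each intensity and its modification is

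$$\preceq w_k\{\eta^2+\Omega_i(\eta h)\}.$$

In some order, the two modified intensities are $p_0q_++p_1q_-$ and $p_1q_++p_0q_-$. Here, for $\tilde v>\lambda h^2$,

$$q_+=\tfrac14\nu(\tilde v/4)\,\varphi(y-zB_1),\qquad q_-=\nu(\tilde v)\{\varphi(y-zB_2)+\varphi(y-zB_3)\}.$$

The singularities of $\frac14\nu(\tilde v/4)$ and $2\nu(\tilde v)$ at zero agree. Indeed,

$$\int_0^\infty\Big\{\sqrt{\tfrac14\nu(v/4)}-\sqrt{2\nu(v)}\Big\}^2dv=2\sqrt{\frac\lambda\pi}\int_0^\infty\frac{(e^{-\lambda v/8}-e^{-\lambda v/2})^2}{v^{3/2}}\,dv\lesssim\lambda .$$

Replacing the means $zB_e$ by zero costs $\preceq z^2\int v\nu=z^2$. So, for fixed $(\tau,z)$, we have $H^2(q_+,q_-)\preceq\lambda+z^2$.

Both the difference and the sum of the modified intensities factorize. Their squared Hellinger distance is therefore at most

$$\iint\frac{(p_0-p_1)^2}{p_0+p_1}\Big\{\iint\frac{(q_+-q_-)^2}{q_++q_-}\,d\tilde v\,dy\Big\}\,d\tau\,dz\preceq\lambda w_k\eta^2 .$$

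Thus the component contributes $\preceq w_k\{\lambda\eta^2+\Omega_i(\eta h)\}$. The expected number of pairs closer than $2w_k$ is $O(Nw_k)$, and $\Omega_i$ involves neither member of the pair. Since $h\le\eta$, the expected total over all type II components is

$$\preceq Nh^2(\lambda\eta^2+\eta h)\lesssim N\lambda\eta^2h^2. \tag{20}$$

### B.7 Conclusion

Combining (16), (17), (19) and (20) proves (6). Take $h=\ell^{-p-1}h_N$, with $p$ as in (6). This value lies in $[N^{-1},N^{-1/5}]$ for large $N$, and it makes $H^2(\mathbb P_0,\mathbb P_1)\to0$.

Le Cam's two-point bound states that, if $H^2\le1$ and the two parameter values differ by $\delta$, every estimator has mean-squared error $\gtrsim\delta^2$ under one of the hypotheses (Tsybakov, 2009, Theorem 2.2). Here $\delta^2=\ell^{-2\beta(p+1)}r_N(\kappa)$. ∎

## Appendix C. Proof of Theorem 3

We keep the notation of Appendix B. Let $a_0=b$ be the kernel of Lemma 3 with $c_j^2=f(j)$, and let $C_0$ be its covariance. Put $C_1=C_0-D/2$. Its Fourier transform $|\hat b|^2+d$ is positive, by (9) and (10).

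A continuous, real, positive definite function supported in $[-4\pi,4\pi]$ is the autocorrelation of a real kernel supported in $[-2\pi,2\pi]$ (Boas and Kac, 1945; Ehm et al., 2004). Let $a_1$ be such a kernel for $C_1$. Since $\int|\hat a_1|\le\int(|\hat b|+|d|^{1/2})\lesssim1$, it is bounded and continuous. By (8) and (4), both kernels satisfy (A.2)–(A.4), with indices $\alpha$ and $\alpha-\delta$.

Consider a cluster with $m$ locations and smallest gap $u_*$. Its two covariance matrices $\Sigma$ and $\Sigma_1$ coincide unless $u_*<4h$. In that case,

$$\Sigma_1-\Sigma=\frac1{2\pi}\int d(\omega)\,x_\omega x_\omega^*\,d\omega,\qquad x_\omega=(e^{i\omega s_j})_{j\le m}.$$

By (9), for $0<u\le1$,

$$\int|d(\omega)|\min(1,\omega^2u^2)\,d\omega\lesssim\delta u^\alpha(1+h/u)^\varepsilon .$$

Applying Lemma 4 to the real and imaginary parts of $x_\omega$ gives

$$\|\Sigma^{-1/2}(\Sigma_1-\Sigma)\Sigma^{-1/2}\|_F\le\int|d(\omega)|\,|x_\omega|_\Sigma^2\,d\omega\lesssim\delta m^4(h/u_*)^\varepsilon .$$

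Charge each such cluster to its closest pair. After two locations within $4h$ of each other are inserted into the Poisson process, the size of their cluster has uniformly geometric tails. The Mecke formula therefore gives

$$H^2(\mathbb P_0,\mathbb P_1)\lesssim N\delta^2\int_0^{4h}(h/u)^{2\varepsilon}du\lesssim Nh^{2\beta+1}.$$

Take $h$ to be a small constant times $N^{-1/(2\beta+1)}$, and apply the two-point bound. ∎
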